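# THE GAIN FROM RELAXING CONTINUITY IN GENERALISED SMOOTHING SPLINES

Claude

*Autonomous unpublished manuscript*

**Abstract**

Osborne and Prvan obtain smoothing splines of reduced continuity by allowing a general noise covariance in the stochastic model. We determine how far this can lower the mean square error in the polynomial case, with equispaced data and a diffuse initial state. If the continuity of a spline of degree $2p-1$ is relaxed in this way from $C^{2p-2}$ to $C^{2q-2}$, then the largest factor gained over the best ordinary smoothing spline of that degree, over all signals and sample sizes, has exact order $\min\{p/q,(p/\log p)^{1/2}\}$. For $q=1$ it is asymptotic to $(2p/\log p)^{1/2}$. For diagonal covariances it is bounded by an absolute constant. With unequally spaced, replicated data the gain can grow like $n^{4/15}$, even for $p=2$.

## 1. Introduction

Suppose that a fixed signal $\mathbf g\in R^n$ is observed at equispaced points $t_i$ in the form

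$$y_i=g_i+\varepsilon_i,\qquad i=1,2,\dots,n, \tag{1.1}$$

with independent errors $\varepsilon_i\sim N(0,\sigma^2)$. A generalised smoothing spline estimates $\mathbf g$ by treating $g_i$ as $\mathbf h^T\mathbf x(t_i)$, where

$$d\mathbf x=M\mathbf x\,dt+\sigma\,d\mathbf w,\qquad \operatorname{cov}\{d\mathbf w\}=V\,dt, \tag{1.2}$$

and taking the conditional expectation given the data. We study the polynomial case with a diffuse initial state. Thus $\mathbf x\in R^p$ with $n>p\ge2$, the matrix $M$ has ones on the superdiagonal and zeros elsewhere, and $\mathbf h=\mathbf e_1$. The smoothing parameter is absorbed in the positive semi-definite matrix $V$. After rescaling we may take $t_i=i$ and $\sigma=1$.

The choice $V_\mu=\mu\mathbf e_p\mathbf e_p^T$ gives the ordinary smoothing spline of degree $2p-1$ (Wahba [12], Wecker and Ansley [13]). Osborne and Prvan [7] allow any $V$ and give a stable way to compute the result. If

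$$V\mathbf e_j=0,\qquad 1\le j<q, \tag{1.3}$$

where $1\le q\le p$, then the estimate has $2q-2$ continuous derivatives. They recommend this freedom for problems in which the usual $2p-2$ derivatives seem too many. The question considered here is how much accuracy it can buy.

Write the fitted values as $H_V\mathbf y$. Define the mean square error and the *gain* by

$$\mathcal R(V,\mathbf g)=\|(I-H_V)\mathbf g\|^2+\operatorname{tr}H_V^2,\qquad 
\Gamma(V,\mathbf g)=\frac{\inf_{\mu\ge0}\mathcal R(V_\mu,\mathbf g)}{\mathcal R(V,\mathbf g)}. \tag{1.4}$$

Let $\gamma(p,q)$ be the supremum of $\Gamma$ over all $n$, all $\mathbf g$, and all $V$ satisfying (1.3). In particular, $V$ may be chosen with full knowledge of the signal, though not of the errors. Put

$$\ell=\ell_p=\Big(\frac{\log p}{2p}\Big)^{1/2}.$$

THEOREM 1.1. *In the polynomial case, with equispaced data and a diffuse initial state, the following hold.*

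(i) *There are absolute constants $c,C>0$ such that, for all $p\ge2$ and $1\le q\le p$,*

$$c\min\{p/q,\,1/\ell\}\le\gamma(p,q)\le C\min\{p/q,\,1/\ell\}. \tag{1.5}$$

(ii) *As $q/p\to0$,*

$$\frac{1-o(1)}{q/p+\ell}\le\gamma(p,q)\le\frac{1+o(1)}{\max\{q/p,\,\ell\}}. \tag{1.6}$$

*Hence $\gamma(p,q)\sim(2p/\log p)^{1/2}$ if $q\ll(p\log p)^{1/2}$, and $\gamma(p,q)\sim p/q$ if $(p\log p)^{1/2}\ll q\ll p$.*

(iii) *If $V$ is diagonal, then $\Gamma(V,\mathbf g)\le C$ for all $p$, $n$ and $\mathbf g$.*

So, for fixed $p$ and equispaced data, no choice of $V$ improves the rate of convergence for any signal, however rough. Giving up half of the derivatives is worth only a bounded factor, uniformly in $p$. Part (iii) covers every $V$ used in the tables of [7].

Optimality results for splines, such as that of Speckman [11], concern the worst signal in a Sobolev ball, and leave room for large gains at other signals. The closest earlier results known to us are comparisons, signal by signal, in linear regression. Dhillon et al. [2] show that truncation to principal components comes within a factor 4 of ridge regression. Wu et al. [14] show that gradient descent comes within a constant of ridge regression, and Kim et al. [5] show that principal component regression dominates all monotone spectral filters in rate.

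In each of these comparisons the smoothers are monotone functions of one matrix. Neither feature is present here. The matrices $H_V$ need not commute, because of end effects, and end effects can dominate the error of a spline (Rice and Rosenblatt [8]). Section 3 deals with this by a bound that is uniform in $p$. Also, the frequency response need not be monotone. Section 4 limits what can be gained from this, and Section 5 shows that the limit is reached and that the spacing assumption cannot be dropped. We draw on the incomplete polynomials of Lorentz [6] and of Saff and Varga [9], the comb mappings of Akhiezer and Levin (see [4]), and Dolph's use of Chebyshev polynomials [3].

## 2. Spectral properties

The generalised spectral density of $x_1(t)$ is

$$f(\omega)=\sum_{j,k}V_{jk}(\mathrm i\omega)^{-j}(-\mathrm i\omega)^{-k}=\sum_{j=q}^p f_j\,\omega^{-2j}, \tag{2.1}$$

and $f\ge0$ on the real line. The odd powers cancel because $V$ is symmetric. Conversely, every nonnegative function of the last form equals $|\sum_{j=q}^p b_j(\mathrm i\omega)^{-j}|^2$ with real $b_j$, by spectral factorisation. It therefore arises from a matrix $V=\mathbf b\mathbf b^T$ satisfying (1.3).

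Sampling at the integers gives the density

$$F(\theta)=\sum_{k\in\mathbb Z}f(\theta+2\pi k)=\sum_j f_jF_j(\theta),\qquad F_j(\theta)=\sum_{k\in\mathbb Z}(\theta+2\pi k)^{-2j}. \tag{2.2}$$

Put $s=s(\theta)=4\sin^2(\theta/2)$. Then $F_1=1/s$, and $F_j$ is a polynomial of degree $j$ in $1/s$ without constant term. Each $F_j$ is convex on $(0,2\pi)$ and symmetric about $\pi$, so it decreases on $(0,\pi]$. The zeros of the Euler–Frobenius polynomials are real and negative [10], which in the variable $s$ says that

$$F_p=E(s)s^{-p},\qquad E(s)=\prod_{k=1}^{p-1}(1-s/s_k),\qquad s_k>4. \tag{2.3}$$

Let $\mathcal Z\subset R^n$ be the orthogonal complement of the polynomials of degree less than $p$, and let $P$ be the orthogonal projector onto $\mathcal Z$. If $\mathbf u\in\mathcal Z$, then $\hat u(\theta)=\sum_l u_le^{\mathrm il\theta}$ has a zero of order at least $p$ at the origin. An even real function $G=O(\theta^{-2p})$ therefore defines a symmetric operator $K[G]$ on $\mathcal Z$ by

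$$\mathbf v^TK[G]\mathbf u=\frac1{2\pi}\int_{-\pi}^{\pi}G\,\hat u\,\overline{\hat v}\,d\theta .$$

The Cauchy–Schwarz inequality gives

$$\|K[G]\mathbf u\|^2\le\frac1{2\pi}\int_{-\pi}^{\pi}G^2|\hat u|^2\,d\theta. \tag{2.4}$$

For $\mathbf u\in\mathcal Z$ we have $\sum_l u_lx_1(l)=\sum_j\int\phi_j\,dw_j$, where $\phi_j(t)=\sum_l u_l(l-t)_+^{j-1}/(j-1)!$ has Fourier transform $(\mathrm i\omega)^{-j}\hat u(\omega)$. By Parseval's formula, $K=K[F]$ is the covariance operator of these contrasts. As the initial state is diffuse, only $P\mathbf y$ carries information about the errors. Regressing the errors on $P\mathbf y$ gives

$$I-H_V=(I+K)^{-1}P. \tag{2.5}$$

The variance term in (1.4) is governed by

$$\nu(F)=\frac1\pi\int_0^\pi\psi(F(\theta))\,d\theta,\qquad\psi(t)=\Big(\frac t{1+t}\Big)^2 .$$

LEMMA 2.1. $\ \max\{p,\,n\nu(F)\}\le\operatorname{tr}H_V^2\le p+n\nu(F)$.

PROOF. By (2.5), $\operatorname{tr}H_V^2=p+\operatorname{tr}\psi(K)$. For $\mathbf u$ in the complexification of $\mathcal Z$, both $|\hat u|^2$ and $F|\hat u|^2$ are trigonometric polynomials of degree less than $n$. They are integrated exactly by the rectangle rule at the $n$ points $\theta_k=\phi+2\pi k/n$, where $0<\phi<2\pi/n$. Hence $K$ is unitarily equivalent to a compression of $\operatorname{diag}\{F(\theta_k)\}$ to a subspace of codimension $p$. Since $\psi$ is increasing with values in $[0,1]$, eigenvalue interlacing gives

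$$\sum_k\psi(F(\theta_k))-p\le\operatorname{tr}\psi(K)\le\sum_k\psi(F(\theta_k)).$$

Now average over $\phi$. ∎

On $(0,\pi]$ we have $F_j\le\theta^{2-2j}/s\le(\pi/2)^2\theta^{-2j}$. Also, with $\alpha=1/(2j)$,

$$\int_0^\infty(1+t^{2j})^{-2}dt=\frac{\pi\alpha(1-\alpha)}{\sin\pi\alpha}\le1.$$

It follows that

$$\nu(\mu F_j)\le\pi^{-1}(\pi/2)^{1/j}\mu^{1/(2j)}. \tag{2.6}$$

REMARK 2.1. The term $\omega^{-2j}$ in (2.1) contributes multiples of $|t-t_i|^{2j-1}$ to the estimate, which accounts for the $2q-2$ continuous derivatives. The example $V=\operatorname{diag}\{0,1,1\}$ in Remark 2.3 of [7] has $q=2$, so in general it has two continuous derivatives rather than the three stated there.

## 3. Bias analysis

We now compare the bias of a generalised spline with that of an ordinary one. An inequality between the covariance operators would not suffice, since squaring does not preserve the order of matrices. The first step is an inequality of Landau–Kolmogorov type that holds up to the ends of the data. Put $K_j=K[E(s)s^{-j}]$, so that $V_\mu$ corresponds to $\mu K_p$.

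LEMMA 3.1. *Let $L\ge1$ be an integer with $n\ge7pL$. For $\mathbf u\in\mathcal Z$ and $1\le j\le p$,*

$$\|K_j\mathbf u\|\le2\cdot16^pL^{2j}\big(\|\mathbf u\|+L^{-2p}\|K_p\mathbf u\|\big). \tag{3.1}$$

PROOF. Let $z$ be the forward shift on sequences indexed by $\mathbb Z$. The operator $S=-z^{-1}(z-1)^2$ has symbol $s$. Define

$$\xi_l=\frac1{2\pi}\int_{-\pi}^{\pi}F_p\,\hat u\,\Big\{e^{-\mathrm il\theta}-\sum_{k<p}\frac{(-\mathrm il\theta)^k}{k!}\Big\}d\theta,\qquad l\in\mathbb Z.$$

For every finitely supported real sequence $v$ that annihilates polynomials of degree less than $p$,

$$\sum_l v_l\xi_l=\frac1{2\pi}\int_{-\pi}^{\pi} F_p\,\hat u\,\overline{\hat v}\,d\theta.$$

Taking $v\in S^{p-j}\mathcal Z$ shows that $K_j\mathbf u$ is the projection on $\mathcal Z$ of $S^{p-j}\xi$ restricted to $[1,n]$. Taking $v=S^p\mathbf e_l$, and using $0<E\le1$ on $[0,4]$, shows that $\|S^p\xi\|_{\ell^2(\mathbb Z)}\le\|\mathbf u\|$. Both facts persist if a polynomial of degree less than $p$ is subtracted from $\xi$. We may therefore suppose that $\xi=K_p\mathbf u$ on $[1,n]$.

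Let $J=(z+\dots+z^L)/L$. Measure Laurent polynomials by the sum of the moduli of their coefficients. The norms of $J$, $1-J$, $(z-1)J$ and $(1-J)/(1-z)$ are then at most $1$, $2$, $2/L$ and $L$ respectively. Put $k=2(p-j)$ and expand

$$S^{p-j}=\sum_{r=0}^{2p}\binom{2p}r S^{p-j}J^r(1-J)^{2p-r}.$$

If $r\ge k$, then $S^{p-j}J^r(1-J)^{2p-r}$ has no negative powers of $z$, has degree at most $3pL$, and has norm at most $(2/L)^k2^{2p-r}\le4^pL^{-k}$. If $r<k$, it contains the factor $(1-J)^{2j}$. It is then $S^p$ times a Laurent polynomial of norm at most $4^pL^{2j}$. Thus

$$S^{p-j}=X+YS^p,$$

where $X$ is a polynomial in $z$ of degree at most $3pL$ and norm at most $16^pL^{-k}$, and $Y$ has norm at most $16^pL^{2j}$.

For $1\le l\le(n+1)/2$, the value $(X\xi)_l$ involves only values of $\xi$ on $[1,n]$. By Young's inequality, the norm of $S^{p-j}\xi$ on this range is at most half the right side of (3.1). Replacing $z$ by $z^{-1}$ gives the same bound on the other half of $[1,n]$. ∎

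LEMMA 3.2. *Put $\delta=10^{-5}$. Let $0<\Omega\le\pi$, $n\Omega\ge35p$, $1\le\kappa\le2$ and $T\ge1$. Suppose that*

$$F\le T\kappa^p\ \text{ on }[\delta\Omega,\Omega],\qquad F\le T\ \text{ on }[\Omega,\pi]. \tag{3.2}$$

*Then, with $\mu=(\kappa\Omega)^{2p}$, every $\mathbf g\in R^n$ satisfies*

$$\|(I-H_{V_\mu})\mathbf g\|\le4T\,\|(I-H_V)\mathbf g\|. \tag{3.3}$$

PROOF. Let $s_0=s(\delta\Omega)\le(\delta\Omega)^2<1$. Regard $F$ as a polynomial of degree at most $p$ in $1/s$. It is bounded by $2^pT$ on $[1/(4s_0),1/s_0]$. The affine map of this interval onto $[-1,1]$ sends the circle of radius $1/s_0$ into the disc $|\zeta|\le13/3$, where $|\zeta\pm(\zeta^2-1)^{1/2}|<9$. Bernstein's bound for the growth of a polynomial off an interval gives $|F|\le18^pT$ on $|s|=s_0$. By (2.3),

$$|F/E|\le24^pT\qquad\text{on } |s|=s_0.$$

The coefficient $c_j$ of $s^{-j}$ in the Laurent series of $F/E$ therefore satisfies $|c_j|\le24^pTs_0^j$. Split $F$ as

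$$F=G_0+G_1,\qquad G_1=E(s)\sum_{p/2<j\le p}c_js^{-j}.$$

Fix $\mathbf u\in\mathcal Z$ and put $N=\|(I+\mu K_p)\mathbf u\|$. Since $K_p$ is positive, both $\|\mathbf u\|$ and $\mu\|K_p\mathbf u\|$ are at most $N$. Lemma 3.1, with $L=\lceil1/\Omega\rceil\le5/\Omega$, gives $\|K_j\mathbf u\|\le4\cdot400^p\Omega^{-2j}N$. Hence

$$\|K[G_1]\mathbf u\|\le4p(9600\,\delta)^pTN\le TN. \tag{3.4}$$

To bound $G_0$, note that $(s_0/s)^{1/2}\le2\delta\Omega/\theta$ on $(0,\pi]$, so that

$$(p+1)24^pT(s_0/s)^{p/2}\le T(\Omega/\theta)^p. \tag{3.5}$$

For $\theta\ge\delta\Omega$, the left side of (3.5) bounds $|G_1|$, while (3.2) gives $F\le T\max\{1,(\kappa\Omega/\theta)^p\}$.

For $\theta<\delta\Omega$, the left side of (3.5) bounds $|G_0|$ itself. This follows from the maximum principle, because $s^{\lfloor p/2\rfloor}G_0/E$ is analytic in $|s|\le s_0$ and $|G_0/E|\le(p+1)24^pT$ on the boundary.

In both cases

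$$G_0^2\le4T^2\max\{1,\mu\theta^{-2p}\}\le4T^2(1+\mu F_p).$$

By (2.4), $\|K[G_0]\mathbf u\|^2\le4T^2\mathbf u^T(I+\mu K_p)\mathbf u\le4T^2N^2$. Together with (3.4), this gives $\|(I+K)\mathbf u\|\le4TN$.

Thus $(I+K)(I+\mu K_p)^{-1}$ has norm at most $4T$. So does its transpose $(I+\mu K_p)^{-1}(I+K)$, and (3.3) follows from (2.5). ∎

## 4. Lower bounds for the error

By Lemmas 2.1 and 3.2, a large gain requires $F$ to be small at most frequencies and yet large at some comparatively high frequency. Two lemmas limit this behaviour. The first is a form, for unions of intervals, of Lorentz's principle [6] that a bounded polynomial with a zero of high order is small near that zero.

LEMMA 4.1. *Let $q<p$, and let $f(\omega)=\sum_{j=q}^pf_j\omega^{-2j}$. Let $B\subset(0,\infty)$ be a finite union of disjoint intervals $[\alpha_k,\beta_k]$ of positive length, with*

$$|f|\le1\ \text{ on }B,\qquad\int_B\frac{dt}t=\log\frac pq.$$

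*Put $b=\max B$ and $\tau=2qb$. Then*

$$|f(t)|\le e\,b^2/t^2,\qquad t\ge b. \tag{4.1}$$

*For complex $\omega$ and $0<r<|\omega|$,*

$$\log|f(\omega)|\le\frac{\tau\,|\operatorname{Im}\omega|}{(|\omega|-r)^2}+\sup_{t\ge r}\log^+|f(t)|, \tag{4.2}$$

$$\log|f(\omega)|\le8\tau/|\omega|. \tag{4.3}$$

PROOF. In the first quadrant define

$$\Phi(\omega)=\prod_k\Big(\frac{1-\omega^2/\beta_k^2}{1-\omega^2/\alpha_k^2}\Big)^{1/2},\qquad U(\omega)=2p\operatorname{Re}\int_\omega^b\Phi(z)\frac{dz}z,$$

with $\Phi(0)=1$. The function $\Phi$ is purely imaginary on $B$. It is positive on the rest of the positive real axis and on the imaginary axis. At infinity, $\Phi=q/p+O(\omega^{-2})$.

It follows that $U$ is nonincreasing on $(0,\infty)$, and nonnegative on $(0,b]$. Its normal derivative vanishes on both half-axes away from $B$. Even reflection therefore extends $U$ to a continuous function on $\mathbb C\setminus\{0\}$ that is harmonic off $\pm B$. We have $U=-2p\log|\omega|+O(1)$ at the origin and $U=-2q\log|\omega|+O(1)$ at infinity. So $\log|f|-U$ is bounded above, subharmonic off $\pm B\cup\{0\}$, and nonpositive on $\pm B$. The maximum principle gives $\log|f|\le U$.

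For $t>b$, telescoping the product gives $\Phi(t)\ge(q/p)(1-b^2/t^2)^{1/2}$. Hence $U(t)\le0$, and

$$U(t)\le-2\int_b^t(1-b^2/z^2)\frac{dz}z\le1-2\log(t/b).$$

This proves (4.1).

Rotating the path to the imaginary axis shows that $\operatorname{Re}\int_0^\infty(\Phi-q/p)\,dt=0$. Integration by parts now gives

$$\int_0^bU\,dt=2p\operatorname{Re}\int_0^b\Phi\,dt\le2qb\Big\{1+\int_1^\infty\big(1-(1-y^{-2})^{1/2}\big)dy\Big\}=\pi qb.$$

Thus $\int_R\log^+|f|\,dt\le\pi\tau$. Since $U$ is monotone, also $\log^+|f(t)|\le\pi\tau/(2t)$ for $t>0$.

The only pole of $f$ is real, so $\log|f|$ is at most the Poisson integral of $\log^+|f|$ in each half-plane. Splitting this integral at $|t|=r$ gives (4.2). Taking $r=|\omega|/2$ gives (4.3), since $4+\pi<8$. ∎

The second lemma says that a narrow peak cannot be high. The mapping used, and the estimate of its slits, belong to the classical theory of comb domains [4]. We give the argument because the constant matters.

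LEMMA 4.2. *Let $\varphi$ be analytic in a neighbourhood of $|z|\le r$, with $|\varphi|\le1$ on $[-r,r]$ outside a set of measure at most $2h$. Suppose that $\log|\varphi(z)|\le\chi|\operatorname{Im}z|+\Delta$ on $|z|=r$, where $\chi,\Delta\ge0$. Then*

$$\log|\varphi(0)|\le(\chi+2\Delta/r)\,h. \tag{4.4}$$

PROOF. Assume that $|\varphi(0)|>1$. The subset of $(-r,r)$ on which $|\varphi|>1$ is a finite union of open intervals. Merge any that touch, to obtain $A=\bigcup_{k=1}^N(\alpha_k,\beta_k)$ with $0\in A$ and $|A|\le2h$. In the upper half-plane let

$$\Theta'(z)=Q(z)\prod_k\{(z-\alpha_k)(z-\beta_k)\}^{-1/2},$$

where $Q$ is real and monic of degree $N$, and is chosen so that $\Theta'$ has integral zero over each $(\alpha_k,\beta_k)$. These linear conditions are nonsingular, since a solution of the homogeneous system would have degree less than $N$ and a zero in each interval. For the same reason $Q$ has one zero in each interval.

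With a suitable constant of integration, $\Theta$ is the Schwarz–Christoffel map onto the upper half-plane with $N$ vertical slits standing on the real axis. It sends the intervals of $A$ to the slits and $R\setminus A$ into $R$. Also $\Theta(0)=\mathrm iY$ with $Y>0$. At infinity $\Theta=z+O(1)$, with no logarithmic term because $\Theta$ is real at both ends of the real line.

The function $\zeta=(\Theta^2+Y^2)^{1/2}$ maps the upper half-plane into itself, and maps $R\setminus A$ into $R\setminus(-Y,Y)$. By the maximum principle, the harmonic measure of $[-Y,Y]$ at $\zeta(z)$ is at most that of $A$ at $z$. Letting $z\to\mathrm i\infty$ gives $2Y\le|A|$, so $Y\le h$.

Extend $W=\operatorname{Im}\Theta$ evenly to the lower half-plane. It is harmonic off $R\setminus A$. Also $W\ge|\operatorname{Im}z|$, since the difference is bounded and is nonnegative on $R$. Consider

$$(\chi+2\Delta/r)W(z)+\Delta\operatorname{Re}z^2/r^2.$$

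This is nonnegative on the real line. On $|z|=r$ it is at least $\chi|\operatorname{Im}z|+\Delta$, because $\operatorname{Re}z^2/r^2\ge1-2|\operatorname{Im}z|/r$ there. It therefore majorises $\log|\varphi|$ in the disc slit along $R\setminus A$. Evaluation at $0$ gives (4.4). ∎

PROPOSITION 4.3. *Along any sequence of problems $(p,q,n,V,\mathbf g)$ satisfying (1.3) for which $\Gamma\to\infty$, the matrix $V$ is eventually not diagonal, and*

$$\limsup\,\Gamma\max\{q/p,\,\ell\}\le1. \tag{4.5}$$

PROOF. We may assume that $f\not\equiv0$ and $q<p$, as otherwise $\Gamma\le1$. Fix $0<\epsilon<1/4$, and define $\eta$ by $\psi(\eta)=1-\epsilon$. Inequalities are asserted for sufficiently late members of the sequence, and implied constants may depend on $\epsilon$.

*Step 1: $F$ has a peak.* Put $\rho=\mathcal R(V,\mathbf g)/n$. Lemma 2.1 gives $\rho\ge p/n$ and $\rho\ge\nu(F)$. Letting $\mu\to\infty$ in (1.4) gives $\rho\Gamma\le1$.

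Let $A=\{\theta\in R:F(\theta)>\eta\}$. This is an even, $2\pi$-periodic open set containing $2\pi\mathbb Z$, with finitely many components in each period. Put

$$m=|A\cap[0,\pi]|,\qquad\Omega=(1-2\epsilon)(2/\pi)^{1/p}\pi\rho\Gamma,\qquad T=(\epsilon\Gamma/32)^{1/2}.$$

Then $\Omega\le\pi$ and $n\Omega\ge35p$. Since $(1-\epsilon)m/\pi\le\nu(F)\le\rho$,

$$\frac m\Omega\le\frac{(\pi/2)^{1/p}}{(1-\epsilon)(1-2\epsilon)\,\Gamma}\to0. \tag{4.6}$$

Remez's inequality [1, Section 5.1] implies the following. If a polynomial of degree at most $p$ is bounded by $\eta$ on an interval, except on a fraction $\zeta$ of its length, then it is bounded by $\eta\{(1+\sqrt\zeta)/(1-\sqrt\zeta)\}^p$ on the whole interval.

Apply this to $F$ as a polynomial in $1/s$ on $[1/4,1/s(\delta\Omega)]$. This interval has length of order $\Omega^{-2}$. Since $d(1/s)/d\theta=O(\theta^{-3})$, the exceptional set has measure $O(m\Omega^{-3})$. So $\zeta=O(m/\Omega)\to0$, and the first condition in (3.2) holds with $\kappa=1+\epsilon$.

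If the second condition held as well, then Lemmas 3.2 and 2.1, with (2.6), would give

$$\mathcal R(V_\mu,\mathbf g)\le16T^2n\rho+p+(1-\epsilon)n\rho\Gamma\le n\rho\{1+(1-\epsilon/2)\Gamma\}<n\rho\Gamma.$$

This contradicts the definition of $\Gamma$. Hence

$$F(\theta_0)>T\quad\text{for some }\theta_0\in[\Omega,\pi]. \tag{4.7}$$

If $V$ were diagonal, then every $f_j=V_{jj}$ would be nonnegative and $F$ would decrease on $(0,\pi]$. By (4.7) we would have $m\ge\Omega$, contrary to (4.6).

*Step 2: the bound involving $q$.* Let $b$ be the least number such that

$$\int_{(0,b)\setminus A}\frac{dt}t=\log\frac pq.$$

Let $B$ be $(0,b]\setminus A$ with any isolated points removed. As $0\le f\le F$, Lemma 4.1 applies to $f/\eta$. If $b\le\theta_0$, then summing (4.1) over the points $\theta_0+2\pi k$ gives

$$F(\theta_0)\le e\eta\,b^2/s(\theta_0)\le e\eta\pi^2/4,$$

contrary to (4.7). So $b>\theta_0$.

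Since $1/t$ is decreasing,

$$\int_{(0,r)\setminus A}\frac{dt}t\ge\log\frac r{|A\cap(0,r)|},\qquad r>0. \tag{4.8}$$

Taking $r=\theta_0$ gives

$$q/p\le m/\theta_0\le m/\Omega. \tag{4.9}$$

In particular, $p\to\infty$.

*Step 3: the bound involving $\ell$.* Only members of the sequence with $\Gamma\ell\ge1$ need be considered. For these,

$$m=O(\ell),\qquad\log(T/\eta)\ge(\tfrac14-o(1))\log p. \tag{4.10}$$

Condition (1.3) always holds with $q=1$. Define $b$ and $\tau=2b$ as in Step 2 with this value of $q$. Put

$$r=\epsilon\theta_0,\qquad a=|A\cap(0,r)|,\qquad2h=|A\cap(\theta_0-r,\theta_0+r)|.$$

When the last interval is folded about $\pi$, it covers each point at most twice and misses $(0,r)$. Hence $a+h\le m$.

The complement of $A$ occupies at least half of each period, so $\log^+b=O(\log p)$. Therefore

$$\int_{A\cap(r,b)}\frac{dt}t\le\frac mr+O(m\log p)=o(1).$$

With (4.8) this gives $\log p\ge\log(r/a)+\log(b/r)-o(1)$, that is,

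$$\tau\le(2+o(1))\,pa. \tag{4.11}$$

For $t\ge r$, apply Lemma 4.2 to $f/\eta$ in the disc with centre $t$ and radius $r/2$. By (4.3) we may take $\chi=0$ and $\Delta=16\tau/r$, and the exceptional set has measure at most $2m$. Hence $\log^+(f(t)/\eta)\le64\tau m/r^2$. Substitution in (4.2) gives

$$\log|f(\omega)/\eta|\le\frac{\tau\,|\operatorname{Im}\omega|}{(\theta_0-2r)^2}+\frac{64\tau m}{r^2},\qquad|\omega|\ge\theta_0-r. \tag{4.12}$$

Also, (4.3) and the maximum principle for $\omega^2f(\omega)$ give $|f(\omega)/\eta|\le e^8\tau^2/|\omega|^2$ for $|\omega|\ge\tau$.

Now let $|z-\theta_0|=r$, and sum over $\omega=z+2\pi k$. The terms with $|\omega|\ge\tau$ contribute $O(1+\tau)$. There are $O(1+\tau)$ other terms, and each satisfies (4.12). Since $\tau=O(p)$,

$$\log|F(z)/\eta|\le\frac{\tau\,|\operatorname{Im}z|}{(\theta_0-2r)^2}+\frac{64\tau m}{r^2}+O(\log p).$$

Apply Lemma 4.2 again, this time to $F/\eta$ in the disc $|z-\theta_0|\le r$. As $h/r\le m/r\to0$, we obtain

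$$\log(T/\eta)\le(1+o(1))\frac{\tau h}{(1-2\epsilon)^2\theta_0^2}+o(\log p).$$

By (4.11) and $ah\le m^2/4$, we have $\tau h\le(\frac12+o(1))pm^2$. Then (4.10) gives

$$\ell\le\frac{1+o(1)}{1-2\epsilon}\cdot\frac m\Omega. \tag{4.13}$$

Finally, combine (4.9) and (4.13) with (4.6), recall that $p\to\infty$, and let $\epsilon\to0$. ∎

Part (iii) of Theorem 1.1 and the upper bounds in (1.5) and (1.6) follow. A failure of any one of them would produce a sequence with $\Gamma\to\infty$ that contradicts Proposition 4.3.

## 5. Examples

The first example shows that the limit just found is attained. It uses the following theorem of Saff and Varga [9]. If $0<\vartheta<1$, then every continuous function on $[0,1]$ that vanishes on $[0,\vartheta^2]$ is a uniform limit of polynomials of the form $\sum_{\vartheta N\le k\le N}a_ky^k$.

PROPOSITION 5.1. *As $q/p\to0$, $\ \gamma(p,q)\ge(1-o(1))/(q/p+\ell)$.*

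PROOF. Fix $0<\epsilon<1/4$ and a frequency $\theta_0\in(0,\pi]$. Implied constants may depend on $\epsilon$.

*The density.* Choose $\vartheta$ so small that $\vartheta<\sin((1+\epsilon)\vartheta)$. Approximate a nonzero continuous function supported in $[\vartheta^2,\sin^2((1+\epsilon)\vartheta)]$, and normalise. This gives a fixed real polynomial $Q(y)=\sum_{\vartheta N\le k\le N}a_ky^k$ and a number $0<\beta\le(1+\epsilon)\vartheta$ such that

$$Q(0)=0,\qquad|Q|\le1\ \text{ on }[0,1],\qquad Q(\sin^2\beta)=1.$$

Put

$$a_0=(1+3\epsilon)(q/p+\ell/2),\qquad k=\lfloor\beta/a_0\rfloor,\qquad\phi_0=\beta/k,\qquad a=\sin\phi_0,\qquad h=\ell/2.$$

Then $a\sim a_0\to0$, and eventually $a\ge h$. Let $j=\lceil q/(2\vartheta N)\rceil$. Let $d$ be the least even integer not less than $p\ell/(2a)$, and let $L$ be the least odd integer not less than $\epsilon p$. With $T_d$ the Chebyshev polynomial, define

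$$D(\phi)=T_d\Big(\frac{\cos\phi}{\cos ah}\Big)\frac{\sin L\phi}{L\sin\phi},\qquad 
\Psi(\phi)=Q(\sin^2k\phi)^j\,\{D(\phi-\phi_0)+D(\phi+\phi_0)\}.$$

The trigonometric polynomial $\Psi$ is real, even and of period $\pi$, so it is a real polynomial in $\sin^2\phi$. In this variable $\Psi^2$ has a zero of order at least $2j\vartheta N\ge q$ at the origin. Its degree is at most

$$2jNk+d+L\le\Big(\frac{1+\epsilon}{1+3\epsilon}+\epsilon+o(1)\Big)p<p.$$

Substituting $\sin\phi=a\theta_0/\omega$ in $\Psi^2$ therefore gives a nonnegative function $f(\omega)$ of the form (2.1). Let $V$ be a corresponding matrix.

At $\omega=\theta_0$ we have $\phi=\phi_0$. Here $|D(2\phi_0)|\le1$ and $D(0)\ge\cosh(dah)$, while $dah\ge p\ell^2/4=\frac18\log p$. Hence, for large $p$,

$$F(\theta_0)\ge f(\theta_0)\ge p^{1/4}/5. \tag{5.1}$$

Next write $|\omega|=\theta_0t$, and call $\omega$ exceptional if $t<a$ or $|1/t-1|<h$. For any other $\omega$ we may take $\phi\in(0,\pi/2]$, and then

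$$|\sin(\phi\pm\phi_0)|\ge|\sin\phi-\sin\phi_0|=a|1/t-1|\ge ah.$$

The Chebyshev factors are therefore bounded by 1, and $|D(\phi\pm\phi_0)|\le t/(La|t-1|)$. Also $|Q(\sin^2k\phi)|^j=O(k\sin\phi)=O(1/t)$. So

$$f(\omega)=O\big(\{La(t-1)\}^{-2}\big),\qquad\text{with }|t-1|\ge h/2.$$

The integral of $f$ over the non-exceptional frequencies is thus $O(\theta_0/(L^2a^2h))=O(\theta_0h/\log^2p)$.

The exceptional frequencies have measure $2\theta_0(a+2h+o(h))$. If $\theta_0=\pi$, the two intervals around $\pm\pi$ overlap modulo $2\pi$, and the measure modulo $2\pi$ is only $2\pi(a+h+o(h))$. Use $\psi(F)\le1$ at points congruent to an exceptional frequency, and $\psi(F)\le F$ elsewhere. This gives

$$\nu(F)\le(\theta_0/\pi)(a+\iota h+o(h)), \tag{5.2}$$

where $\iota=1$ if $\theta_0=\pi$ and $\iota=2$ otherwise.

*The signal.* Now keep $p$, $q$ and $V$ fixed, and let $n\to\infty$. Let $c_l=\cos l\theta_0$ for $p<l\le n-p$, and $c_l=0$ otherwise. With $S$ as in Lemma 3.1, take $\mathbf g\in\mathcal Z$ to be a multiple of $S^pc$ with $\|\mathbf g\|^2=n\theta_0/(\pi\epsilon)$. This is a sinusoid except within $2p$ points of either end.

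The normalised measures $|\hat c|^2d\theta$ concentrate at $\pm\theta_0$, and the functions $s^pF$ and $s^pF_p$ are continuous. Using (2.4), we obtain

$$\|K\mathbf g-F(\theta_0)\mathbf g\|=o(\|\mathbf g\|),\qquad\mathbf g^TK_p\mathbf g/\|\mathbf g\|^2\to F_p(\theta_0).$$

The first relation, with (2.5), (5.1) and Lemma 2.1, gives

$$\limsup_{n\to\infty}\frac{\mathcal R(V,\mathbf g)}n\le\nu(F)+\frac{25\,\theta_0}{\pi\epsilon\sqrt p}. \tag{5.3}$$

For the ordinary spline, put $z=\mu F_p(\theta_0)$. The Cauchy–Schwarz inequality gives

$$\|(I+\mu K_p)^{-1}\mathbf g\|\ge\frac{\|\mathbf g\|^3}{\mathbf g^T(I+\mu K_p)\mathbf g}.$$

Since $F_p$ is decreasing, $\nu(\mu F_p)\ge(\theta_0/\pi)\psi(z)$. Hence, uniformly in $\mu$,

$$\frac{\mathcal R(V_\mu,\mathbf g)}n\ge(1-o(1))\frac{\theta_0}\pi\cdot\frac{\epsilon^{-1}+z^2}{(1+z)^2}\ge(1-o(1))\frac{\theta_0}{\pi(1+\epsilon)}. \tag{5.4}$$

As $p^{-1/2}=o(h)$, it follows from (5.2)–(5.4) that

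$$\gamma(p,q)\ge\frac{1-o(1)}{(1+\epsilon)(a+\iota h)}.$$

Take $\theta_0=\pi$, note that $a+h\le(1+3\epsilon+o(1))(q/p+\ell)$, and let $\epsilon\to0$. ∎

This completes the proof of (1.6). For the lower bound in (1.5), note that $\gamma(p,q)\ge1$, since every $V_\mu$ satisfies (1.3). A sequence with $\gamma(p,q)\max\{q/p,\ell\}\to0$ would therefore have $q/p\to0$, contrary to Proposition 5.1. Theorem 1.1 is proved.

REMARK 5.1. The sharp constant is obtained from a signal of alternating sign, but the order of the gain does not depend on this. Since $a+2h\le\frac32(a+h)$, a sinusoid of any fixed frequency, however low, gives at least two thirds of the lower bound in (1.6). The matrix $V$ can be taken to have rank one.

The second example shows that the theorem fails for general data points.

PROPOSITION 5.2. *Let $p=2$ and $n=4N$, with $N\ge3$. There are unequally spaced data points with replication, a signal $\mathbf g$ and a diagonal $V$ for which $\Gamma(V,\mathbf g)\ge c\,n^{4/15}$, where $c>0$ is absolute.*

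PROOF. Put $d=N^{-1/3}$. Take one observation at each of $1,\dots,N$, and $N$ observations at each of $-2d$, $-d$ and $0$. Let $\mathbf g$ equal 1 at $-d$ and 0 elsewhere. Let $V=\operatorname{diag}\{\lambda,0\}$ with $\lambda=N^{-8/15}$. Formula (2.5) still holds, with $\mathcal Z$ the orthogonal complement of the linear functions on these points and $K$ the covariance operator on $\mathcal Z$.

For any $V$, the operator $K$ annihilates the contrasts within each group of replicates. Together with the vectors of $\mathcal Z$ supported on $1,\dots,N$, these contrasts span a subspace of codimension 3 in $\mathcal Z$. By interlacing and Lemma 2.1,

$$N\nu(F)\le\operatorname{tr}H_V^2\le5+N\nu(F).$$

By (2.6), the variance for our $V$ is $O(N\sqrt\lambda)=O(N^{11/15})$. The variance for $V_\mu$ is at least $N\nu(F_2)$ when $\mu\ge1$.

Let $\mathbf u\in\mathcal Z$ be the unit vector with values $(1,-2,1)/\sqrt{6N}$ on the three groups and zero elsewhere. For our $V$, the operator $K$ has kernel $-\frac12\lambda|t-t'|$, so $K\mathbf u=-\lambda d(N/6)^{1/2}P\mathbf g$. Since $\|(I+K)^{-1}K\|\le1$, the squared bias is at most $6/(\lambda^2d^2N)=6N^{11/15}$.

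For $V_\mu$, direct integration gives $\mathbf u^TK\mathbf u=\mu Nd^3/9=\mu/9$. When $\mu\le1$, the Cauchy–Schwarz inequality gives

$$\mathbf g^T(I-H_{V_\mu})\mathbf g\ge\frac{(\mathbf u^T\mathbf g)^2}{1+\mu/9}\ge\frac{3N}5.$$

As $\|\mathbf g\|^2=N$, the squared bias is then at least $9N/25$.

Thus every ordinary spline has error at least a constant times $N$, whereas $\mathcal R(V,\mathbf g)=O(N^{11/15})$. ∎

REMARK 5.2. The constants in parts (i) and (iii) of Theorem 1.1 are absolute, but the proofs do not give useful numerical values for them. In particular, $\gamma(2,1)$ is shown to be finite but is not evaluated. The two bounds in (1.6) differ by a factor of at most $2+o(1)$ when $q$ is of order $(p\log p)^{1/2}$. The exponent $4/15$ is not claimed to be best possible.
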